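# Bounded-Batch KL-Robust Q-Learning: An Inverse-Cube Law for Table-Only Updates under Bounded Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust Q-learning algorithm of Liu et al. (2022) stores only a Q-table and converges exactly, but one update can request arbitrarily many samples. We study the accuracy that remains possible when each update is limited to $k$ samples.

We consider time-homogeneous, piecewise continuous stochastic-approximation rules whose only memory is the table, with terminal entries held fixed. A rule must work from every initial table and with every Robbins–Monro step-size sequence. Rewards are deterministic, the Kullback–Leibler (KL) radius is fixed, and the horizon is $H=(1-\gamma)^{-1}\ge2$.

Suppose each state-action pair has at most $n$ successors, for a fixed $n\ge3$, and let $k\ge\sqrt H$. We prove that the optimal worst-case limiting error is $H^2/k^3$, up to powers of $\log k$. The lower bound uses three states. The upper bound uses only temporal-difference errors and needs no lower bound on transition probabilities. In contrast, rules that average toward a sampled target, including truncated multilevel Monte Carlo, have worst-case error $\Omega(H/\log k)$. For unrestricted branching, we show that the optimal exponent of $1/k$ lies between 2 and 3.

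## 1. Introduction

Distributionally robust reinforcement learning uses a simulator to find a policy that performs well in every nearby environment. Liu et al. (2022) showed that this is possible without building a model. Their algorithm moves each entry of a Q-table toward an unbiased multilevel Monte Carlo estimate of the KL-robust Bellman operator.

Ordinary Q-learning is economical in two ways:

1. **Memory.** The table is all that passes from one update to the next.
2. **Samples per update.** Each update makes a fixed number of simulator calls.

The robust algorithm keeps the first property and gives up the second, since it draws $2^{N+1}$ samples with $N$ geometric. An implementation must cap this number. Truncating the estimator is one way to do so, but an update need not estimate the Bellman operator at all. It only needs to point in the right direction on average. This leads to our question:

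*How accurate can robust Q-learning be with only the Q-table and $k$ samples per update?*

### 1.1. Related Work

The estimator of Liu et al. (2022) builds on Blanchet & Glynn (2015). Wang et al. (2023) made its expected batch size finite when the radius is small relative to the smallest positive transition probability $p_\wedge$. The batch remains unbounded. Wang et al. (2024a) use plug-in batches, and Wang et al. (2024b) truncate the multilevel estimator. Levy et al. (2020) bound mini-batch bias for CVaR and $\chi^2$ objectives.

Other methods maintain auxiliary estimates alongside the table (Liang et al., 2023; Jiao & Li, 2026; Wang & Zhang, 2026). Our lower bounds do not apply to them.

The closest conceptual precedent is multi-observation elicitation. Casalaina-Martin et al. (2017) observe that a statistic identified by $k$ observations has algebraic level sets of degree at most $k$, and deduce obstructions to exact elicitation. We use an approximate form of this observation.

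### 1.2. Our Contributions

In the model of Section 3.1, with deterministic rewards, fixed radius and $k\ge\sqrt H$, we prove an error lower bound of order $H^2/(k^3\log k)$ (Theorem 3.3). We match it up to logarithmic factors under bounded branching (Theorem 3.4). We also show that an optimal rule must depart from the usual designs: monotone rules cannot beat $1/k$, and averaging rules cannot beat $1/\log k$ (Theorem 3.5).

### 1.3. Comparison with Existing Work

The truncated estimator of Wang et al. (2024b) has bias $\widetilde O(k^{-1/2})$, with KL guarantees that depend on $p_\wedge$. Our upper bounds are $\widetilde O(k^{-3})$ under bounded branching and $\widetilde O(k^{-2})$ in general, and neither involves $p_\wedge$. These bounds concern limiting error only. Our rules have very large noise, and we claim no improvement in sample complexity.

Several tools are borrowed. We compare numbers using the polynomials of Newman (1964) and combine tests as in Beigel et al. (1995). Joining blocks through rapidly varying weights resembles the decision-list construction of Klivans & Servedio (2006). The lower bound locates roots with a Newton polygon (Ostrowski, 1940).

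## 2. Robust Policy Learning with a Simulator

### 2.1. The Robust Formulation

Consider finite state and action spaces, deterministic rewards $r(s,a)\in[0,1]$, nominal transitions $p^0_{s,a}$, and a discount $\gamma\in[1/2,1)$. Put $H=(1-\gamma)^{-1}$ and $V_Q(s)=\max_aQ(s,a)$. The *branching* of the MDP is the largest support size of any $p^0_{s,a}$.

Fix a radius $\delta>0$. Throughout, $c$ and $C$ denote positive constants that depend only on $\delta$ and may change between occurrences. The robust Bellman operator is

$$
\mathcal T(Q)(s,a)=r(s,a)+\gamma\inf_{D_{\rm KL}(p\|p^0_{s,a})\le\delta}\mathbb E_p[V_Q(s')].
$$

It is a $\gamma$-contraction in the supremum norm (Iyengar, 2005; Liu et al., 2022, Lemma 3.6). Its fixed point $Q^*$ has entries in $[0,H]$. This is the model of Liu et al. with deterministic rewards.

### 2.2. Strong Duality

For a table with entries in $[0,H]$, let $\mu$ be the law of the normalized temporal-difference error

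$$
z=\frac{Q(s,a)-r(s,a)-\gamma V_Q(s')}{H}\in[-1,1],\qquad s'\sim p^0_{s,a}.
$$

Define

$$
M(\lambda)=e^\delta\int e^{\lambda z}\,d\mu(z),\qquad \Gamma(\mu)=\sup_{\lambda>0}\frac{-\log M(\lambda)}{\lambda}.
$$

KL duality takes the following form in this notation.

**Lemma 2.1** (Hu & Hong, 2013, Theorem 1). *We have $\mathcal T(Q)(s,a)-Q(s,a)=H\,\Gamma(\mu)$.*

Thus $\mathcal T$ raises an entry exactly when $M(\lambda)<1$ for some $\lambda>0$.

## 3. Q-Learning with Bounded Batches

### 3.1. Table-Only Rules

**Definition 3.1.** A *$k$-sample rule* is a bounded measurable function $\psi(Q,s,a;s'_1,\dots,s'_k)$. With everything else fixed, it has finitely many discontinuities in $Q(s,a)$. It may depend on all problem data except the transition kernel, and it is run as follows.

> **Algorithm 1: Table-only Q-learning**
>
> **Input:** a rule $\psi$, a table $Q_1$ with entries in $[0,H]$, and step sizes $\alpha_t\in(0,1]$.
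>
> **For** $t=1,2,\dots$ and each nonterminal pair $(s,a)$:
>
> 1. Draw fresh independent samples $s'_1,\dots,s'_k\sim p^0_{s,a}$.
> 2. Let $Q_{t+1}(s,a)$ be the projection onto $[0,H]$ of $Q_t(s,a)+\alpha_t\psi(Q_t,s,a;s'_1,\dots,s'_k)$.

A problem may declare some absorbing states *terminal*. Their entries stay at their known values, so they cannot serve as extra memory.

**Definition 3.2.** A rule is *$\varepsilon$-accurate* on an MDP if

$$
\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le\varepsilon\quad\text{almost surely}
$$

for every initial table and every step-size sequence with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

A rule is *monotone* if replacing a sampled state by one with larger $V_Q$ never decreases $\psi$. It is *averaging* if, for some function $U$,

$$
\psi=U\big(r(s,a),V_Q(s'_1),\dots,V_Q(s'_k)\big)-Q(s,a).
$$

The lower bounds also allow a bounded rule to use fresh random numbers, with the definitions applied to its conditional mean. Plug-in and truncated multilevel estimators then give averaging rules.

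### 3.2. The Optimal Error

**Theorem 3.3.** *Let $k\ge1$. If a $k$-sample rule is $\varepsilon$-accurate on every member of the three-state family in Section 4, then*

$$
\varepsilon\ge c\min\left\{\frac Hk,\ \frac{H^2}{k^3\log 2k}\right\}.
$$

**Theorem 3.4.** *For all $n,k\ge1$, there is a $k$-sample rule, depending only on the $k$ normalized temporal-difference errors, that is $\varepsilon$-accurate on every MDP of Section 2.1 with branching at most $n$, where*

$$
\varepsilon=\frac{H^2(C\log 2k)^{Cn}}{k^3}.
$$

*Another such rule achieves $\varepsilon=H^2(C\log 2k)^C/k^2$ with no restriction on branching.*

For fixed $n\ge3$ and $k\ge\sqrt H$, the optimal error is therefore $\widetilde\Theta(H^2/k^3)$. The number of states is unrestricted.

**Theorem 3.5.** *Suppose a $k$-sample rule is $\varepsilon$-accurate on all three-state MDPs of Section 2.1 with two terminal states.*

1. *If it is monotone, then $\varepsilon\ge c\min\{H,H^2/k\}$.*
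2. *If it is averaging, then $\varepsilon\ge cH/\log 2k$.*

Theorems 3.3 and 3.5 are proved in Appendix B.

### 3.3. Theoretical Guarantee

A *polynomial in $\mu$* is a polynomial in finitely many integrals $\int\phi\,d\mu$, where each $\phi$ is bounded on $[-1,1]$ and has finitely many discontinuities. The main step toward Theorem 3.4 is the following.

**Proposition 3.6.** *Let $0<\omega<\omega_0(\delta)$ and $\ell=\log(1/\omega)$. There is a polynomial $F$ in $\mu$, of degree at most $\omega^{-1/3}\ell^{Cn}$, such that every probability measure $\mu$ on $[-1,1]$ with at most $n$ atoms satisfies*

$$
\Gamma(\mu)\le0\implies F(\mu)\le-\tfrac12,\qquad \Gamma(\mu)>\omega\implies F(\mu)\ge\tfrac12.
$$

*Degree $\omega^{-1/2}\ell^C$ suffices without a bound on the number of atoms.*

The proof is in Appendix C, and we outline it here. We must detect a $\lambda$ with $M(\lambda)<1$. Above a cutoff $\Lambda$, it suffices to check about $1/(\omega\Lambda)$ values. Below the cutoff, a direct search costs degree about $\Lambda$.

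We split the latter search in two. The probabilities of rare, low-value successors select a window of length $\sqrt\Lambda$. The other successors then locate $\lambda$ inside that window. Each stage costs degree about $\sqrt\Lambda$, and the costs add. Taking $\Lambda=\omega^{-2/3}$ gives the exponent $1/3$.

*Proof of Theorem 3.4.* Choose $\omega=(C\log2k)^{Cn}/k^3$, or $\omega=(C\log2k)^C/k^2$ for the second assertion, so that $F$ has degree at most $k$. If $\omega\ge\omega_0$, the theorem is trivial after enlarging $C$.

Replace each monomial $\prod_{i\le d}\int\phi_i\,d\mu$ of $F$ by $\prod_{i\le d}\phi_i(z_i)$. This defines a $k$-sample rule with mean $F(\mu)$. By Lemma 2.1, its mean is at most $-1/2$ when $Q(s,a)\ge\mathcal T(Q)(s,a)$. Its mean is at least $1/2$ when $Q(s,a)<\mathcal T(Q)(s,a)-\omega H$.

The rule is bounded, so each noise series $\sum_t\alpha_t(\psi-\mathbb E[\psi\mid Q_t])$ converges almost surely. Work on this event. Put $E=\limsup\|Q_t-Q^*\|_\infty$ and fix $\rho>0$. Eventually $\|\mathcal T(Q_t)-Q^*\|_\infty\le\gamma E+\rho$.

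From then on, an entry outside the interval $Q^*(s,a)\pm(\gamma E+\omega H+\rho)$ has drift at least $1/2$ toward it. Since $\sum\alpha_t=\infty$, the entry cannot stay on one side forever. Each later overshoot is bounded by one step plus the oscillation of the noise tail, and both tend to zero. Hence $E\le\gamma E+\omega H+\rho$. Letting $\rho\downarrow0$ gives $E\le\omega H^2$. ∎

## 4. A Three-State Example

There is one action. The *bad* state is terminal with reward 0, and the *good* state is terminal with reward 1. Their values are $0$ and $H$. The *live* state has reward 1 and the following transitions.

| Next state | bad | good | live |
|---|---|---|---|
| Probability | $p$ | $(1-p)q$ | $(1-p)(1-q)$ |

The table has one free entry. Write its true value as $Q^*=x(w^*)$, where

$$
x(w)=\frac1{1-\gamma+\gamma w}.
$$

Thus $w^*\in[0,1]$ is an effective failure rate. Put $q_0=1-e^{-\delta/2}$. For $q\in[0,q_0]$, let $\theta(q)$ solve

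$$
f_q(\theta):=(1-q)e^{-\theta}+qe^{-H\theta}=e^{-\delta}.
$$

Then $\theta(q)\in[\delta/2,\delta]$. Uniformly in $H\ge2$,

$$
c\le-\theta'(q)=\frac{e^{-\theta}-e^{-H\theta}}{(1-q)e^{-\theta}+qHe^{-H\theta}}\le C. \tag{1}
$$

**Lemma 4.1.** *If $p=e^{-L}$, $L\ge C$ and $q\in[0,q_0]$, then $|w^*-\theta(q)/L|\le C(\log L)/L^2$.*

*Proof.* At the entry $x(w)$, the temporal-difference errors for bad, good and live are a common positive multiple of $1-w$, $-Hw$ and $-w$. The map $x\mapsto\mathcal T(x)-x$ is strictly decreasing. By Lemma 2.1, $w^*<w$ exactly when some $\lambda>0$ satisfies

$$
pe^{\lambda(1-w)}+(1-p)f_q(\lambda w)<e^{-\delta}. \tag{2}
$$

Write $\theta=\theta(q)$ and take $w=\theta/(L+\theta)$. For $\lambda\ge L+\theta$, the first term is at least 1. For smaller $\lambda$, the left side is at least $p+(1-p)e^{-\delta}$. Hence $w^*\ge\theta/(L+\theta)$.

Next take $\lambda=L-\log L-\delta$ and $w=(\theta+2/L)/\lambda$. The left side of (2) is at most $e^{-\delta}(1/L+e^{-2/L})<e^{-\delta}$. Hence $w^*<w$. ∎

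The level set $w^*=1/\Lambda$ is therefore close to the curve $p=e^{-\Lambda\theta(q)}$. An accurate rule must follow this curve with the zero set of a polynomial of degree at most $k$ in each variable. Once $\Lambda$ is a large multiple of $k^2\log k$, we show that the relative error in $\log p$ is at least of order $1/k$. For $\Lambda\ge H$, this changes the value by order $H^2/(k\Lambda)$.

## 5. Conclusion

For the table-only rules of Section 3.1, with deterministic rewards, fixed radius and bounded branching, the optimal limiting error decays as $k^{-3}$ up to logarithms. Truncating an unbiased estimator is far from optimal by this measure.

Three questions remain. For unrestricted branching, we have not closed the gap between exponents 2 and 3. Liu et al. also allow a separate KL ball around random rewards, and only our lower bounds cover that larger model. Finally, our hard instances have extremely rare transitions, and the optimal error for a given $p_\wedge$ is not determined here.

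## A. Technical Lemmas

**Lemma A.1** (Chebyshev and Markov; see Borwein & Erdélyi, 1995). *Let $a$ be a real polynomial of degree at most $k$. For intervals $J\subset I$,*

$$
\max_I|a|\le(4|I|/|J|)^k\max_J|a|.
$$

*Also, $\max_{[0,1]}|a'|\le2k^2\max_{[0,1]}|a|$.*

**Lemma A.2** (Lagrange; Whittaker & Watson, 1927, §7.32). *Suppose $\phi$ is analytic on $|y|\le\rho$ and $|\phi|<\rho$ on the boundary. The unique solution of $y=\phi(y)$ in this disc is $\sum_{i\ge1}i^{-1}[y^{i-1}]\phi(y)^i$.*

The next lemma is a variant of Newman's construction.

**Lemma A.3.** *For $m\ge1$, let $\nu(y)=1+\prod_{i=0}^m(1+2^iy)^2$. For all real $y$,*

$$
1\le\nu(y)\le e^{Cm^2}(1+|y|)^{2m+2}.
$$

*Moreover, $\nu(y)\ge3\nu(-y)$ for $y\in[2^{-m},1]$.*

*Proof.* The first bounds are immediate. For $y\in[2^{-m},1]$, some $2^iy$ lies in $[1,2]$. Thus the product $\Pi$ at $y$ is at least 4, and the product at $-y$ is at most $\Pi/9$. Finally, $(1+\Pi)/(1+\Pi/9)\ge3$. ∎

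In particular, on $[-1,1]$ the function

$$
y\,\frac{\nu(y)^m-\nu(-y)^m}{\nu(y)^m+\nu(-y)^m} \tag{3}
$$

is within $2^{1-m}$ of $|y|$.

## B. Proofs of Theorems 3.3 and 3.5

**Lemma B.1.** *Suppose the table has one free entry $x$ and the rule is $\varepsilon$-accurate. Let $h(x)=\mathbb E\psi$. Every open subinterval of $(0,Q^*-\varepsilon)$ contains a point with $h>0$. Every open subinterval of $(Q^*+\varepsilon,H)$ contains a point with $h<0$.*

*Proof.* Suppose $h\le0$ on $[x,x+2\rho]\subset(0,Q^*-\varepsilon)$. Start at $x$ with $\alpha_t=\alpha/t$. For small $\alpha$, every step has size at most $\rho$. By Doob's inequality, we can also ensure that, with probability at least $1/2$, all partial sums of the noise have size at most $\rho/2$.

On this event, an excursion above $x$ gains at most $\rho$ in its first step. It gains at most $\rho$ more from steps taken inside the interval. The iterates therefore never exceed $x+2\rho$, contradicting accuracy. The other assertion is symmetric. ∎

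**Lemma B.2.** *Let $\Lambda_0\ge H$ and $C\log\Lambda_0\le W\le\delta\Lambda_0/4$. Suppose a rule is $\varepsilon$-accurate on the family of Section 4, with $\varepsilon\le cH^2W/\Lambda_0^2$.*

*Then for some $\Lambda\in[\Lambda_0,2\Lambda_0]$, its drift $F(p,q)$ at $x_0=x(1/\Lambda)$ satisfies $F(0,0)>0$. For every $q\in[0,q_0]$, it also satisfies $F(0,q)\ge0$ and*

$$
F(e^{-\Lambda\theta(q)-W},q)\ge0\ge F(e^{-\Lambda\theta(q)+W},q). \tag{4}
$$

*Proof.* On $[0,8/H]$ we have $-x'(w)\ge H^2/162$. If $p=0$, then $Q^*=H>x(1/\Lambda)+\varepsilon$ for all $\Lambda\in[\Lambda_0,2\Lambda_0]$.

There are finitely many batches, so the corresponding range of entries contains an open interval on which $\psi$ is continuous for every batch. Lemma B.1 supplies a point $x_0$ there with $F(0,0)>0$. By continuity and Lemma B.1, $F\ge0$ whenever $Q^*>x_0+\varepsilon$, and $F\le0$ whenever $Q^*<x_0-\varepsilon$.

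Let $L=\Lambda\theta(q)\pm W$, which lies in $[\delta\Lambda/4,2\delta\Lambda]$. The assumption on $W$ makes $L$ large. Lemma 4.1 gives $w^*\le8/H$ and

$$
w^*-\frac1\Lambda=\mp\frac{W}{\Lambda L}+O\!\left(\frac{\log\Lambda}{\Lambda^2}\right).
$$

Hence $\pm(Q^*-x_0)$ is at least a constant times $H^2W/\Lambda_0^2$. For small enough $c$ this exceeds $\varepsilon$, proving (4). ∎

*Proof of Theorem 3.3.* Take $\Lambda_0=\max\{H,C_1k^2\log2k\}$ and $W=c_1\Lambda_0/k$. We choose $c_1$ small and then $C_1$ large. The conditions on $W$ hold, so it suffices to contradict (4).

Write $F=\sum_{j=0}^ka_j(q)p^j$, where $\deg a_j\le k$. Put $A_j=\max_{[0,q_0]}|a_j|$. These numbers are not all zero. The convex function

$$
L\mapsto\max_j(\log A_j-jL)
$$

has at most $k+1$ linear pieces. By (1), $\Lambda\theta([0,q_0])$ contains an interval $I$ of length $4d$, with $d=c_2\Lambda/k$, on which one index $j$ attains the maximum. Choose $c_1\le c_2/2$, so that $W\le d/2$.

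By (1) again, the values of $q$ for which $\Lambda\theta(q)$ lies in the middle half of $I$ form an interval of length at least $c/k$. Lemma A.1 gives such a $q$ with $|a_j(q)|\ge(c/k)^kA_j$.

If $|L-\Lambda\theta(q)|\le W$, then $L$ is at least $d/2$ from both ends of $I$. Maximality of $j$ at those ends yields

$$
A_ie^{-iL}\le e^{-|i-j|d/2}A_je^{-jL}.
$$

Since $d\ge c_2C_1k\log2k$, a large $C_1$ gives

$$
\sum_{i\ne j}|a_i(q)|e^{-iL}\le4e^{-d/2}A_je^{-jL}<|a_j(q)|e^{-jL}.
$$

Thus $F(e^{-L},q)$ has no zero in this range of $L$. This contradicts (4) and the intermediate value theorem. ∎

*Proof of Theorem 3.5(1).* Apply Lemma B.2 with $\Lambda_0=\max\{H,C_1k\}$ and $W=c_1\Lambda_0$. At $x_0$, the all-good batch maximizes $\psi$. This maximum is positive, and we divide $\psi$ and $F$ by it. Then $F(0,1)=1$, so Lemma A.1 gives $q_1\in[0,q_0/2]$ with $F(0,q_1)\ge e^{-Ck}$.

Put $p_1=e^{-\Lambda\theta(q_1)+W}$ and $p_2=e^{-\Lambda\theta(q_0)-W}$. For small $c_1$, (1) gives $p_1/p_2\le e^{-c\Lambda}$. Since $F(p_2,q_0)\ge0$, the negative part of $\psi$ has mean at most 1 under $(p_2,q_0)$.

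A batch containing a bad state is at most $e^{Ck}p_1/p_2$ times as likely under $(p_1,q_1)$ as under $(p_2,q_0)$. Therefore, for large $C_1$,

$$
F(p_1,q_1)\ge(1-p_1)^ke^{-Ck}-e^{Ck-c\Lambda}>0.
$$

This contradicts (4). ∎

*Proof of Theorem 3.5(2).* Give the bad, live and good states rewards $1/4$, $1/2$ and $3/4$, and set $q=1$. Then $Q^*(p)\in[H/4,3H/4]$. The drift is $u(p)-x$ for a polynomial $u$ of degree at most $k$.

Assume $\varepsilon<H/4$. Lemma B.1 gives $|u(p)-Q^*(p)|\le\varepsilon$ on $[0,1]$. Hence $|u|\le H$, and Lemma A.1 gives $|u(p)-u(0)|\le2k^2Hp$.

Raising the bad probability from $p$ to $p'\ge p$ costs at most $p'\log(1/p)$ in KL divergence. It follows that

$$
2\varepsilon\ge\frac H4\min\left\{1,\frac{\delta}{\log(1/p)}\right\}-2k^2Hp.
$$

Take $p=c_1/k^3$ with $c_1$ small. ∎

## C. Proof of Proposition 3.6

Throughout, $\omega$ is small in terms of $\delta$. Set

$$
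\eta=\delta\omega/8,\qquad\Lambda=\omega^{-2/3},\qquad\xi=\eta/\Lambda.
$$

Let $\Delta\in[\sqrt\Lambda,2\sqrt\Lambda]$ be a power of two. Let $\tau$ be the largest power of two not exceeding $\min\{2^{-7},\delta/8\}$. We use Lemma A.3 with $m=\lceil C\ell\rceil$, large enough to resolve each margin below. All these margins are at least a fixed power of $\omega$.

### C.1. Reduction to a List of Tests

A *test* is a ratio $f=N/D$ of polynomials in $\mu$, with $D\ge1$ for every $\mu$. Its degree is the larger of the two degrees. It is *sound* if, for every $\mu$,

$$
f(\mu)\ge\min\{1,\inf_{\lambda\ge0}M(\lambda)\}-\eta/4.
$$

It *accepts* $\mu$ if $f(\mu)\le1-\eta/2$.

**Lemma C.1.** *Given sound tests $f_1,\dots,f_J$ of total degree $d$, there is a polynomial $F$ of degree at most $Cd\ell\log2J$ such that $F\le-1/2$ when $\Gamma\le0$, and $F\ge1/2$ when some test accepts.*

*Proof.* Put $y_i=(1-3\eta/8-f_i)/(2+f_i)\in(-1,1)$. If $\Gamma\le0$, then $M\ge1$ on $[0,\infty)$, so all $y_i\le-\eta/24$. An accepting test has $y_i\ge\eta/24$. With $A=\lceil\log_3 2J\rceil$, the quantity

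$$
\sum_i\left(\frac{\nu(y_i)}{\nu(-y_i)}\right)^A-1
$$

is at most $-1/2$ in the first case and at least 1 in the second. Multiply it by $\prod_i[\nu(-y_i)(2D_i+N_i)^{2m+2}]^A\ge1$. ∎

Suppose $\Gamma(\mu)>\omega$, so that $M(\lambda)\le e^{-\lambda\omega}$ for some $\lambda>0$. Since $M(\lambda)\ge e^{\delta-\lambda}$, every $\lambda\ge0$ with $M(\lambda)\le1$ is at least $\delta$. For $0<\lambda'\le\lambda$, Jensen's inequality gives

$$
\frac{-\log M(\lambda')}{\lambda'}\ge\frac{-\log M(\lambda)}{\lambda}-\delta\left(\frac1{\lambda'}-\frac1\lambda\right).
$$

If $\lambda\ge\Lambda$, round $1/\lambda$ up to a multiple $1/\lambda'$ of $\omega/(2\delta)$. Then $M(\lambda')\le e^{-\delta\omega/2}\le1-2\eta$. Hence $\mu$ is accepted by one of the sound degree-one tests

$$
M\big(2\delta/(j\omega)\big),\qquad1\le j\le\lceil2\delta/(\omega\Lambda)\rceil. \tag{5}
$$

It remains to accept measures with $\min_{[0,\Lambda]}M\le1-2\eta$. Call these *admissible*. For such a measure, let $\lambda_*$ be the first nonnegative solution of $M(\lambda)=1-\eta$. Convexity gives

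$$
\delta\le\lambda_*\le\Lambda,\qquad M'(\lambda_*)\le-\xi. \tag{6}
$$

Splitting the integral at $z=0$ also gives, for $g>0$ and $\lambda\ge0$,

$$
e^\delta\int_{z\le g}e^{\lambda z}\,d\mu\le e^\delta+e^{g|\lambda-\lambda_*|}. \tag{7}
$$

### C.2. Local Tests

Fix $g\in(0,1]$ and put $M_g(\lambda)=e^\delta\int_{|z|\le g}e^{\lambda z}d\mu$. Let $\mathcal K$ be a class of admissible measures. A *$(T,B,\beta)$-family for $\mathcal K$* consists of tests $N_u/D_u$, one for each $u\ge8T$, of degree at most $BT$, with three properties.

- **(a)** For every $\mu$, $\;N_u/D_u\ge\min\{1,\min_{|\lambda-u|\le8T}M_g(\lambda)\}-\eta/8$.
- **(b)** For $\mu\in\mathcal K$, both $|N_u|$ and $D_u$ are at most $\exp(B(T+|u-\lambda_*|))$.
- **(c)** For $\mu\in\mathcal K$ with $|u-\lambda_*|\le4T$, $\;N_u/D_u\le\beta$.

Property (b) will let us suppress tests centered at the wrong place.

**Lemma C.2.** *There is a $(\tau/g,\ell^Cg,1-7\eta/8)$-family for all admissible measures. We may take $BT\ge\ell^2$.*

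*Proof.* Put $Z=1+M_g(u)$, $\zeta=\eta^2$ and $b_j=g^{-j}M_g^{(j)}(u)/Z$ for $0\le j\le m$. Then $|b_j|\le1$, and $|b_j|\le b_2$ for $j\ge2$. Define

$$
E(y)=\sum_{j=0}^m\frac{b_jy^j}{j!}+\frac{\zeta y^2}{2}.
$$

On $[-1/2,1/2]$, we have $|ZE(y)-M_g(u+y/g)|\le\zeta Z$ and $|E'|\le3$. Write

$$
\frac{E'(y)}{b_2+\zeta}=a+y+R(y),\qquad a=\frac{b_1}{b_2+\zeta}.
$$

For complex $|y|\le1/2$, the bounds on $b_j$ give $|R(y)|\le0.6|y|^2$ and $|R'(y)|\le0.65$. In particular, $E$ is convex on $[-1/2,1/2]$.

Let $\bar a$ be the projection of $a$ onto $[-6\tau,6\tau]$. Let $y_*\in[-1/2,1/2]$ solve $\bar a+y+R(y)=0$. Then $|y_*|\le7\tau$, and

$$
E(y_*)\le\min_{|y|\le4\tau}E(y).
$$

Indeed, if $\bar a=a$, then $y_*$ minimizes $E$. If $a>6\tau$, then $y_*\le-5\tau$ and $E$ increases to its right. The remaining case is symmetric.

We now approximate $y_*$ rationally. We have $|a|\le1/\zeta$ and $\bar a=(|a+6\tau|-|a-6\tau|)/2$. A rescaling of (3) therefore gives $\tilde a$ within $\zeta$ of $\bar a$. Replacing $\bar a$ by $\tilde a$ moves the root by at most $3\zeta$.

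On $|y|=1/2$, we have $|\tilde a+R(y)|\le1/4$. Apply Lemma A.2 to $\phi=-\tilde a-R$. By Cauchy's estimate, the $i$th term has size at most $2^{-i}$. The first $m$ terms thus give $\hat y$ with $|\hat y-y_*|\le4\zeta$. The test $f=ZE(\hat y)$ satisfies

$$
M_g(u+y_*/g)-13\zeta Z\le f\le\min_{|\lambda-u|\le4\tau/g}M_g(\lambda)+13\zeta Z.
$$

Since $Z\le1+2M_g(\lambda)$ whenever $|\lambda-u|\le8\tau/g$, properties (a) and (c) follow.

It remains to bound degree and size. We built $E(\hat y)$ from $b$ in a constant number of rounds of two operations:

- substitution into polynomials with $\ell^{O(1)}$ variables, degree $\ell^{O(1)}$, and absolute coefficient sum $\exp(\ell^{O(1)})$;
- division by a quantity that is at least $\zeta$.

It is therefore a rational function of $b$ of degree $\ell^{O(1)}$. After scaling, its denominator is at least 1, and both numerator and denominator have size at most $\exp(\ell^{O(1)})$, for every attainable $b$.

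Multiplying both by a power $Z^{\ell^{O(1)}}$ makes them polynomials in $\mu$ and keeps the denominator at least 1. By (7), $Z\le Ce^{g|u-\lambda_*|}$. This proves (b) and the degree bound. ∎

### C.3. Combining Windows

**Lemma C.3.** *Let $v_1<\dots<v_J$ have spacing $T$, with $v_1\le\lambda_*\le v_J$. Call $j$ good if $-4T<v_j-\lambda_*<T$. Suppose $BT\ge\ell^2$, $\beta>0$, and:*

- *$D_j\ge1$ and $N_j\le3\exp(B(T+|v_j-\lambda_*|))$ for all $j$;*
- *$N_j\le\beta D_j$ for good $j$;*
- *$X_i,Y_i\ge0$, with $Y_i\le e^{-7BT}X_i$ if $v_i\le\lambda_*-4T$, and $X_i\le e^{-7BT}Y_i$ if $v_i\ge\lambda_*$.*

*Then the weights $w_j=\prod_{i<j}X_i\prod_{j\le i<J}Y_i$ satisfy*

$$
\sum_jw_jN_j\le(\beta+\eta^2)\sum_jw_jD_j.
$$

*Proof.* A good index exists. Let $\bar w$ be the largest good weight. The products $w_j$ and $w_{j+1}$ differ only by replacing $Y_j$ with $X_j$. An index $d\ge1$ steps from the good set therefore has $w_j\le e^{-7BTd}\bar w$ and $|v_j-\lambda_*|\le(4+d)T$. These indices contribute at most

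$$
6\bar w\sum_{d\ge1}e^{(5-6d)BT}\le\eta^2\bar w\le\eta^2\sum_jw_jD_j.
$$

The good indices contribute at most $\beta\sum_jw_jD_j$. ∎

The next lemma enlarges a window by an arbitrary ratio while increasing $B$ only by a factor $C\ell^2$.

**Lemma C.4.** *Let $\tau\le T<T'\le\Delta$ be powers of two. Split $M=M_{\rm lo}+M_{\rm hi}$ according to $z\le1/T'$ and $z>1/T'$. Suppose every $\mu\in\mathcal K$ satisfies*

$$
M_{\rm hi}(\lambda_*)\le2T|M_{\rm lo}'(\lambda_*)|. \tag{8}
$$

*Then a $(T,B,\beta)$-family with $BT\ge\ell^2$ and $\beta>0$ yields a $(T',C\ell^2B,\beta+\eta^2)$-family.*

*Proof.* Given $u\ge8T'$, let $v_1,\dots,v_J$ be the grid of spacing $T$ from $u-4T'$ to $u+4T'$. Put $K=e^\delta+e^8+2$ and $A=\lceil7BT\rceil$. Define

$$
y_i=\frac{M_{\rm lo}(v_i)-(1-\eta)-\xi T}{K},\qquad y_i'=-\frac{M_{\rm lo}'(v_i)}{K},
$$

$$
X_i=[\nu(y_i)\nu(y_i')]^A,\qquad Y_i=[\nu(-y_i)\nu(y_i')]^A+[\nu(y_i)\nu(-y_i')]^A.
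$$

With the weights of Lemma C.3, the new test is

$$
\frac{\sum_jw_jN_{v_j}}{\sum_jw_jD_{v_j}}.
$$

Its denominator is at least 1. It is a convex combination of the old tests, and $4T'+8T\le8T'$, so (a) holds.

Since $JA\le CBT'$, its degree is at most $C\ell BT'$. By (7) and Lemma A.3, each $\nu$-value above has logarithm at most $C\ell^2(1+|u-\lambda_*|/T')$. Thus

$$
\log w_j\le C\ell^2B(T'+|u-\lambda_*|).
$$

Together with (b) for the old tests, this proves (b).

For (c), suppose $|u-\lambda_*|\le4T'$. Then $|y_i|,|y_i'|\le1$ by (7). Put $\kappa=-M_{\rm lo}'(\lambda_*)$. Since $M_{\rm hi}$ is nondecreasing, (6) gives $\kappa\ge\xi$.

If $v_i\le\lambda_*-4T$, convexity and (8) give

$$
M_{\rm lo}(v_i)\ge1-\eta-2T\kappa+4T\kappa\ge1-\eta+2\xi T.
$$

Hence $Ky_i\ge\xi T$ and $Ky_i'\ge\xi$. Lemma A.3 gives $Y_i/X_i\le2\cdot3^{-A}\le e^{-7BT}$.

If $v_i\ge\lambda_*$, then either $Ky_i\le-\xi T/2$, or $M_{\rm lo}(v_i)>M_{\rm lo}(\lambda_*)+\xi T/2$. In the latter case, convexity gives $Ky_i'\le-\xi T/(16T')$. Either way, $Y_i/X_i\ge3^A\ge e^{7BT}$. Lemma C.3 now proves (c). ∎

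### C.4. Completing the List

Choose a multiple $\lambda_0=O(\ell\Delta)$ of $\Delta$ such that

$$
e^{\delta-(\lambda_0-8\Delta)/\Delta}\le\eta/8. \tag{9}
$$

**Small roots.** Add the tests of Lemma C.2 with $g=1$ and centers in $\tau\mathbb Z\cap[8\tau,\lambda_0+1]$. They are sound and have total degree at most $\lambda_0\ell^C$. Since $\lambda_*\ge\delta\ge8\tau$, they accept every admissible measure with $\lambda_*\le\lambda_0$.

**Types.** Now let $\mu$ be admissible, with at most $n$ atoms and $\lambda_*>\lambda_0$. Divide $(1/\Delta,1]$ into dyadic bands $(h/2,h]$. There are at most $\ell$ bands. Write

$$
G_h(\lambda)=e^\delta\int_{(h/2,h]}e^{\lambda z}\,d\mu.
$$

Call a band *visible* if $G_h(\lambda_*+9\Delta)\ge\eta^3$. Let $g$ be the upper endpoint of the highest visible band, or $g=1/\Delta$ if none is visible. In both cases,

$$
e^\delta\int_{z>g}e^{\lambda z}\,d\mu\le\ell\eta^3\qquad\text{for }\lambda\le\lambda_*+9\Delta. \tag{10}
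$$

If a band is visible, let $\lambda_1$ solve $G_g(\lambda_1)=1$. We have $G_g(\lambda_*)<1$ and $(\log G_g)'\ge g/2\ge1/\Delta$. Hence $\lambda_*\le\lambda_1\le\lambda_*+C\ell\Delta$. Define the integer $b\in[2,C\ell]$ by

$$
\lambda_*+(b-2)\Delta\le\lambda_1<\lambda_*+(b-1)\Delta. \tag{11}
$$

The *type* of $\mu$ records $g$, the set of bands with positive mass, and $b$ when defined. There are at most $\ell^{Cn}$ types. Fix one, and let $\mathcal K$ be the class of measures of that type.

**Windows of scale $\Delta$.** Form an increasing chain of scales. Start with $\tau/g$ and $1/g$, continue with $1/h$ for each nonempty band with $h<g$, and end at $\Delta$. The chain has at most $\min\{n,\ell\}+1$ steps.

Condition (8) holds at the first step by (6) and (10), because $\ell\eta^3\le2\tau\xi$. At any later step $(T,T')$, every atom above $1/T'$ exceeds $1/(2T)$. Therefore

$$
M_{\rm hi}(\lambda_*)\le2TM_{\rm hi}'(\lambda_*)\le2T|M_{\rm lo}'(\lambda_*)|,
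$$

where the last inequality uses $M'(\lambda_*)<0$. Lemmas C.2 and C.4 give a $(\Delta,B,\beta)$-family with

$$
B\le g\ell^{Cn},\qquad\beta\le1-7\eta/8+(\ell+1)\eta^2.
$$

Let $v_1,\dots,v_J$ be the multiples of $\Delta$ in $[\lambda_0,\Lambda+\Delta]$. To account for the atoms above $g$, put

$$
c_j=e^\delta\int_{z>g}e^{(v_j+8\Delta)z}\,d\mu,\qquad f_j=\frac{N_{v_j}}{D_{v_j}}+\frac{2c_j}{1+c_j}.
$$

By (9), $M\le M_g+c_j+\eta/8$ on $|\lambda-v_j|\le8\Delta$. Since $2c_j/(1+c_j)\ge\min\{1,c_j\}$, property (a) shows that $f_j$ is sound. If $\mu\in\mathcal K$ and $-4\Delta<v_j-\lambda_*<\Delta$, then (c) and (10) give $f_j\le1-3\eta/4$.

If the type has no visible band, then $g=1/\Delta$ and each $f_j$ has degree at most $\ell^{Cn}$. Add all $J\le C\Lambda/\Delta$ of them to the list.

**Selecting a window.** If the type has a visible band, take the weights of Lemma C.3 with

$$
X_i=1,\qquad Y_i=G_g(v_i+b\Delta)^{\lceil14B/g\rceil}.
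$$

Add the single test

$$
f=\frac{\sum_jw_jD_{v_j}f_j}{\sum_jw_jD_{v_j}}.
$$

Multiplying numerator and denominator by $\prod_j(1+c_j)$ makes both polynomials. The denominator is at least 1 because $w_J=1$. The test is sound because it is a convex combination of sound tests.

Let $\mu\in\mathcal K$. By (11) and $(\log G_g)'\ge g/2$, we have $Y_i\ge e^{7B\Delta}$ when $v_i\ge\lambda_*$, and $Y_i\le e^{-7B\Delta}$ when $v_i\le\lambda_*-4\Delta$. Property (b) gives

$$
D_{v_j}f_j\le3\exp(B(\Delta+|v_j-\lambda_*|)).
$$

Lemma C.3 yields $f\le1-3\eta/4+\eta^2$, so $f$ accepts $\mu$. Its degree is at most

$$
C\left(\frac\Lambda\Delta\cdot\frac Bg+B\Delta\right)\le\omega^{-1/3}\ell^{Cn}.
$$

**Total degree.** Combine the tests (5), the small-root tests, and the tests for all types. They are sound, have total degree at most $\omega^{-1/3}\ell^{Cn}$, and accept every measure with at most $n$ atoms and $\Gamma>\omega$. Lemma C.1 proves the first assertion.

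For the second assertion, set $\Lambda=\lambda_0=\omega^{-1/2}$ instead, and use only the tests (5) and the small-root tests. Neither construction restricts the number of atoms. Their total degree is at most $\omega^{-1/2}\ell^C$, and Lemma C.1 again applies. ∎
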